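# A Separation Principle for Robust Positively Invariant Sets and Its Sharp Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback robust positively invariant (RPI) sets are often built in two stages. One set bounds the estimation error. A second set is made invariant under a static linear gain, with that error treated as a disturbance. This paper determines how much this construction loses against the best controller, which may be nonlinear and have unlimited memory. We consider discrete-time linear plants of order $n$ started at rest, and measure size by a weighted Euclidean norm of the state and input. The worst-case loss is $\Theta(n^2)$. The linear-quadratic (LQ) gain, combined with any estimate consistent with the measurements, loses at most a factor $1+3(2n+1)^2$, for all compact noise sets containing the origin. Conversely, there are plants on which every linear gain, every estimator and every pair of sets lose a factor of order $n^2$. For ellipsoidal noise, we also obtain a factor $O(n^4)$ with a Luenberger observer, and a factor $O(n^2)$ from sufficiently accurate offline data.

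## I. Introduction

An RPI set certifies that a disturbed system stays within known bounds, and its size determines how much the constraints of a tube-based predictive controller must be tightened. Under output feedback, the usual construction bounds the estimation error first and the controlled dynamics afterwards [1]. Recent work computes RPI sets from noisy data [2], [3]. In particular, Ning [3] designs an LQ-type gain and an observer gain separately, and treats the estimation error as a disturbance of the true state. That paper notes that the design is suboptimal, and compares its sets numerically with model-based RPI sets.

Such comparisons leave a basic question open: how far is a decoupled certificate from what *any* controller can guarantee? There are three sources of loss. The estimator is designed without regard to the controller. The gain is static and linear, although dynamic [4] and nonlinear [5] feedback can do better under persistent disturbances. Finally, the certificate lets the error jump arbitrarily within its set.

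Exact separation theorems for bounded noise are known [6], [7], but their controllers act on the whole set of possible states. Joint analysis of the state and error reduces the conservatism of tubes [8], [9], and an invariant-ellipsoid bound can be optimized over observer-based linear controllers [10]. To our knowledge, no bound depending only on the plant order has been given for a decoupled certificate against all controllers.

The contributions are as follows.

- We prove a separation principle with factor $O(n^2)$ (Theorem 2). The gain does not depend on the sensor or the noise sets, and the error set does not depend on the actuator or the weights. The estimator may use the whole measurement history.
- We prove that the order $n^2$ cannot be improved by any linear gain, estimator or set shapes, even if they are designed jointly (Theorem 5).
- For ellipsoidal noise, we give versions for Luenberger observers (Theorem 3) and for unknown plants with sufficiently accurate data (Theorem 4).

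Our results concern the true-state certificate of [3]. The certificate of [1] propagates the estimate instead, and is not analyzed here.

*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. The pseudoinverse of $M$ is $M^\dagger$, and $\mathrm i$ is the imaginary unit.

## II. Preliminaries and Problem Formulation

### A. System Description

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. A noise sequence is *admissible* if $w_k\in\mathcal W$ and $v_k\in\mathcal V$ for all $k$. Given $Q\succ0$ and $R\succ0$, define
$$z(x,u)=(Q^{1/2}x,\;R^{1/2}u),\qquad z_k=z(x_k,u_k).$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $\mathcal W$ and $\mathcal V$ are compact and contain the origin.

The noise is called *ellipsoidal* if $\mathcal W=\{w:w^TQ_w^{-1}w\le1\}$ and $\mathcal V=\{v:v^TQ_v^{-1}v\le1\}$, with $Q_w,Q_v\succ0$.

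A state-feedback controller chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$. An output-feedback controller uses $y_0,\dots,y_{k-1}$, as the observer in [3] does. The *cost* of a controller is the supremum of $|z_k|$ over all times and all admissible noise. Let $J_{\rm sf}$ and $J_{\rm of}$ be the infimal costs in the two classes. A state-feedback controller can simulate the output with $v=0$, so $J_{\rm sf}\le J_{\rm of}$.

### B. Problem Formulation

**Definition 1.** A *two-set certificate* consists of a gain $K$, an estimator $(y_0,\dots,y_{k-1})\mapsto\hat x_k$, and sets $\mathcal S_e$ and $\tilde{\mathcal S}_x\ni0$ with the following properties.

1. Under $u_k=K\hat x_k$, we have $x_k-\hat x_k\in\mathcal S_e$ for all $k$ and all admissible noise.
2. $(A+BK)x-BKe+w\in\tilde{\mathcal S}_x$ for all $x\in\tilde{\mathcal S}_x$, $e\in\mathcal S_e$ and $w\in\mathcal W$.

Its *radius* is $\sup\{|z(x,K(x-e))|:x\in\tilde{\mathcal S}_x,\ e\in\mathcal S_e\}$.

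This is the certificate of [3, Problem 2], with the estimator and the set shapes left free. Every radius is at least $J_{\rm of}$.

**Problem 1.** Find the worst-case order, in $n$, of the ratio between the infimal radius and $J_{\rm of}$.

### C. Mathematical Preliminaries

For an impulse response $G=(G_t)_{t\ge0}$, let
$$\operatorname{pk}(G)=\max\Big\{\sup_{|c|=1}\sum_t|G_tc|,\ \sup_{|c|=1}\sum_t|G_t^Tc|\Big\}.$$
Both $|\sum_tG_tf_t|$ and $|\sum_tG_t^Tf_t|$ are at most $\operatorname{pk}(G)\sup_t|f_t|$. The next lemma is a vector form of the Boyd–Doyle inequality [11].

**Lemma 1.** A stable system of order $n$ with $H_\infty$ norm at most one satisfies $\operatorname{pk}(G)\le2n+1$.

*Proof.* Let $g_t=G_tc$ with $|c|=1$. Then $|g_0|\le1$. The Hankel matrix $[g_{i+j+1}]_{i,j\ge0}$ has rank at most $n$ and norm at most one, so its nuclear norm is at most $n$. The norms of its diagonal blocks sum to at most the nuclear norm, and the same holds for the first superdiagonal. Hence the odd terms and the positive even terms of $\sum_t|g_t|$ each contribute at most $n$. The same argument applies to the transposed system. ∎

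**Lemma 2.** Let $N\ge5$. If $T\in\mathbb R^{N\times N}$ has rank at most four and $|T_{jj}|\ge2$ for all $j$, then $\sum_{l,j}|T_{lj}|\ge N(N-1)/10$.

*Proof.* Every $5\times5$ principal submatrix is singular, so it is not strictly diagonally dominant. The absolute values of its 20 off-diagonal entries therefore sum to at least two. Average over these submatrices. ∎

## III. State-Feedback Synthesis

### A. State-Feedback Gain Design

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, and put
$$H=R+B^TPB,\qquad K=-H^{-1}B^TPA,\qquad A_K=A+BK.\tag{2}$$
Write $\tilde u=H^{1/2}(u-Kx)$. Completing the square gives the classical identity
$$|z(x,u)|^2+(Ax+Bu)^TP(Ax+Bu)=x^TPx+|\tilde u|^2.\tag{3}$$
Let $\Theta$ be the impulse response from $\tilde u$ to $z$, and define $C_Kx=z(x,Kx)$. Every trajectory of (1) satisfies
$$z_k=\sum_{t=0}^{k-1}C_KA_K^tw_{k-1-t}+\sum_{t=0}^k\Theta_t\tilde u_{k-t}.\tag{4}$$
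By (3), $\Theta$ is an isometry on $\ell_2$. Lemma 1 gives
$$\theta:=\operatorname{pk}(\Theta)\le2n+1.$$

The upper bounds in this paper rest on the fact that every controller of small cost stays close to the LQ law at every instant.

**Proposition 1.** Under Assumption 1, consider a controller of either class with cost $J<\infty$. Along every admissible trajectory,
$$|H^{1/2}(u_k-Kx_k)|\le\theta J\qquad\text{for all }k.$$

*Proof.* Fix $k$ and set the process noise to zero from time $k$ on. The noise remains admissible, and $(x_k,u_k)$ is unchanged. The continued trajectory has $|z_{k+t}|\le J$, so its state is bounded.

Take a second, noise-free trajectory that starts from zero at time $k$, with $\tilde u=c$ at that time and $\tilde u=0$ afterwards. Its output is $\Theta_tc$, and its state tends to zero. Polarize (3) between the two trajectories and sum over time. The terms containing $P$ telescope, leaving
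$$c^T\tilde u_k=\sum_{t\ge0}(\Theta_tc)^Tz_{k+t}.$$
For $|c|=1$, the right-hand side is at most $\theta J$. ∎

### B. The RPI Set

Let $\mathcal S_x$ be the set of states reachable from zero under $x^+=A_Kx+w$ with $w\in\mathcal W$. It is RPI by construction.

**Theorem 1.** Under Assumption 1,
$$\sup_{x\in\mathcal S_x}|z(x,Kx)|\le(1+\theta^2)J_{\rm sf}.$$

*Proof.* Let $x=\sum_{t<k}A_K^tw_{k-1-t}\in\mathcal S_x$. Apply the same noise to a state-feedback controller of cost $J$. By (4) and Proposition 1,
$$|C_Kx|\le|z_k|+\theta\sup_t|\tilde u_t|\le(1+\theta^2)J.$$
Take the infimum over controllers. ∎

## IV. Output-Feedback Synthesis

### A. The Separation Principle

Two noise sequences are *indistinguishable before time $k$* if they produce the same $y_0,\dots,y_{k-1}$ under zero input. By linearity, this is equivalent to producing the same outputs under any common input. Let $\mathcal D$ be the set of state differences $x_k-x_k'$ generated by such admissible pairs, over all $k$. It depends only on $(A,C,\mathcal W,\mathcal V)$.

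An estimator is *consistent* if $\hat x_k$ is the state generated by some admissible noise sequence that reproduces the past outputs under the applied inputs. The sequence may be chosen afresh at each time. The error of such an estimator lies in $\mathcal D$, which is the standard bound for interpolatory estimators [12].

**Theorem 2.** Let Assumption 1 hold. Take the gain (2), any consistent estimator, and $\mathcal S_e=\mathcal D$. Let $\tilde{\mathcal S}_x$ be the set reachable from zero under
$$x^+=A_Kx-BKe+w,\qquad e\in\mathcal S_e,\quad w\in\mathcal W.\tag{5}$$
These form a two-set certificate of radius at most
$$(1+3\theta^2)J_{\rm of}\le c_nJ_{\rm of},\qquad c_n:=1+3(2n+1)^2.$$

*Proof.* Both properties in Definition 1 hold by construction.

Let $e=x_k-x_k'\in\mathcal D$, and apply the two noise sequences to an output-feedback controller of cost $J$. By induction on time, both runs have the same inputs up to and including $u_k$. Their states at time $k$ therefore differ by $e$. Applying Proposition 1 to both runs and taking the infimum gives
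$$|H^{1/2}Ke|\le2\theta J_{\rm of}\qquad\text{for all }e\in\mathcal D.\tag{6}$$

A trajectory of (5), with $u=K(x-e)$, has $\tilde u=-H^{1/2}Ke$. By (4) and Theorem 1, the radius is at most
$$(1+\theta^2)J_{\rm sf}+\theta\sup_{e\in\mathcal S_e}|H^{1/2}Ke|.\tag{7}$$
Combine (6), (7) and $J_{\rm sf}\le J_{\rm of}$. ∎

*Remark 1.* The factor $c_n$ does not depend on stability margins, time scales or conditioning, and the noise sets need not be convex. For a given plant, $\theta$ can be much smaller than $2n+1$.

*Remark 2.* Suppose some controller keeps $(x,u)$ in $\mathcal X\times\mathcal U$, where both sets are origin-symmetric convex bodies. Choose $Q$ and $R$ to describe their John ellipsoids. Then $J_{\rm of}\le\sqrt{n+n_u}$, so the certificate satisfies these constraints enlarged by the factor $c_n\sqrt{n+n_u}$.

### B. Luenberger Observers

Let the noise be ellipsoidal and let $(A,C)$ be detectable. Let $\Pi$ be the stabilizing solution of the filter Riccati equation for $(A,C,Q_w,Q_v)$. Put $\Sigma=C\Pi C^T+Q_v$ and $L=A\Pi C^T\Sigma^{-1}$, and use
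$$\hat x_{k+1}=A\hat x_k+Bu_k+L(y_k-C\hat x_k),\qquad\hat x_0=0.$$
Let $\mathcal S_e$ be the reachable set of its error. This set is RPI for the error dynamics.

**Theorem 3.** Under these conditions and Assumption 1, the gain (2), this observer, $\mathcal S_e$ and the reachable set of (5) form a two-set certificate of radius at most $2(2n+1)^4J_{\rm of}$.

*Proof.* Put $d=(Q_w^{-1/2}w,Q_v^{-1/2}v)$ and $\iota=\Sigma^{-1/2}(Ce+v)$. Then $(e^+,\iota)=U(e,d)$, where
$$U=\begin{bmatrix}A-LC&Q_w^{1/2}&-LQ_v^{1/2}\\ \Sigma^{-1/2}C&0&\Sigma^{-1/2}Q_v^{1/2}\end{bmatrix}.$$
The Riccati equation gives $U\operatorname{diag}(\Pi,I)U^T=\operatorname{diag}(\Pi,I)$. Thus the response $\Psi$ from $d$ to $\iota$ has $H_\infty$ norm one, and $\psi:=\operatorname{pk}(\Psi)\le2n+1$.

Fix an admissible error trajectory ending at $e_k$, extended by zero to negative times. Set $\pi_k=0$ and define backward
$$(\pi_t,\hat d_t)=U^T(\pi_{t+1},\iota_t),\qquad t<k.$$
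Then $U(\Pi\pi_t,\hat d_t)=(\Pi\pi_{t+1},\iota_t)$. Moreover, $|\iota_t|\le\sqrt2\psi$ and $\hat d_t=\sum_{s=0}^{k-1-t}\Psi_s^T\iota_{t+s}$, so $|\hat d_t|\le\sqrt2\psi^2$.

The difference $e-\Pi\pi$, driven by $d-\hat d$, has zero innovation. It is therefore a trajectory of the plant with zero input and zero output, and it ends at $e_k$. Its noise lies in $\beta\mathcal W\times\beta\mathcal V$, where $\beta=1+\sqrt2\psi^2$.

This trajectory tends to zero as $t\to-\infty$. Since $\mathcal W$ contains a neighborhood of zero, we can join it from rest in one step at a sufficiently early time. The resulting noise and its negative, both divided by $\beta$, are admissible and indistinguishable. Hence $2e_k/\beta\in\mathcal D$.

By (6) and (7), the radius is at most $(1+2\theta^2+\sqrt2\theta^2\psi^2)J_{\rm of}$. This is at most $2(2n+1)^4J_{\rm of}$. ∎

### C. Synthesis from Offline Data

Now let the plant be unknown and the online noise ellipsoidal. As in [3], the data satisfy $X_1=AX_0+BU_0+W_0$ and $Y_0=CX_0+V_0$, the matrix $Z=\begin{bmatrix}X_0^T&U_0^T\end{bmatrix}^T$ has full row rank, and
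$$W_0W_0^T\preceq\gamma_wX_1X_1^T,\qquad V_0V_0^T\preceq\gamma_vY_0Y_0^T.$$
A plant is *compatible* if its residuals obey these bounds. Define $[\hat A\ \hat B]=X_1Z^\dagger$, $\hat C=Y_0X_0^\dagger$, and
$$\delta=\max\Big\{\sqrt{\gamma_w}\,\|Q_w^{-1/2}X_1\|\,\|Z^\dagger\operatorname{diag}(Q,R)^{-1/2}\|,\ \sqrt{\gamma_v}\,\|Q_v^{-1/2}Y_0\|\,\|X_0^\dagger Q^{-1/2}\|\Big\}.$$

**Theorem 4.** Suppose that the true plant has finite $J_{\rm of}$ and that $4c_n\delta J_{\rm of}\le1$. Then Theorem 2 applies to $(\hat A,\hat B,\hat C)$ with noise sets $2\mathcal W$ and $2\mathcal V$. The resulting certificate has radius $r\le4c_nJ_{\rm of}$, and it is valid for every compatible plant with noise sets $\mathcal W$ and $\mathcal V$.

*Proof.* For a compatible plant, $[A\ B]-[\hat A\ \hat B]=-W_0Z^\dagger$ and $C-\hat C=-V_0X_0^\dagger$. Hence
$$(A-\hat A)x+(B-\hat B)u\in\delta|z|\,\mathcal W,\qquad(C-\hat C)x\in\delta|z|\,\mathcal V.\tag{8}$$

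Take a controller for the true plant with cost $J$ satisfying $\delta J\le1/2$. Apply it to the estimated plant with noise in $\frac12\mathcal W$ and $\frac12\mathcal V$. By (8) and induction, every resulting trajectory is an admissible trajectory of the true plant, so its cost is at most $J$.

After rescaling, the estimated plant with doubled noise has optimal cost at most $4J_{\rm of}$. Finite cost and a full-dimensional $\mathcal W$ imply that $(\hat A,\hat B)$ is stabilizable. Theorem 2 gives $r\le4c_nJ_{\rm of}$, so $\delta r\le1$.

By (8), any admissible step of a compatible plant with $|z|\le r$ is a step of the estimated plant with doubled noise. This proves the second property in Definition 1. The first follows by induction on time. ∎

The observer in [3] contains the unknown plant matrices. The estimator in Theorem 4 uses only the data and the noise sets.

## V. Sharpness of the Quadratic Factor

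**Theorem 5.** There are absolute constants $c_1,c_2>0$ with the following property. For every $N\ge5$, there is a controllable and observable plant of order $n=4N$, with two inputs, ellipsoidal noise, $R=I$ and some $Q\succ0$, such that:

- (a) every two-set certificate has radius at least $c_1n^2$;
- (b) $J_{\rm of}\le c_2$;
- (c) some linear time-invariant output-feedback controller has cost at most $c_2n$.

Parts (a) and (b), together with Theorem 2, solve Problem 1. Part (c) shows that the certificate loses a factor of order $n$ even against linear control.

Below, $\lesssim$ hides absolute constants. Constants in $O(\cdot)$ may depend on $N$, but not on time, on the noise, or on the small parameter $\eta$.

### A. The Plant

Let $1/\eta\ge10$ be a large integer. For $j=1,\dots,N$, put
$$\epsilon_j=\eta^{N+1-j},\qquad(D_jf)(k)=\frac{f(k+1)-f(k)}{\epsilon_j}.$$
Larger indices correspond to faster blocks. Identify $\mathbb C$ with $\mathbb R^2$, let $p=2+\mathrm i$, and define
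$$D_j\xi_j=p\xi_j+u+\omega_j,\qquad D_j\zeta_j=-\zeta_j+\xi_j+\omega_j',\qquad y_j=\zeta_j+v_j.\tag{9}$$
All signals are complex. The noise bounds are $\sum_j(|\omega_j|^2+|\omega_j'|^2)\le1$ and $\sum_j|v_j|^2\le1$.

Each block is controllable and observable. Different blocks have disjoint spectra, so the plant is controllable and observable too. Let $A_0$ and $B_0$ be the real forms of $\begin{bmatrix}p&0\\1&-1\end{bmatrix}$ and $\begin{bmatrix}1\\0\end{bmatrix}$. Then $\operatorname{tr}A_0=2$ and $\|A_0\|<3$.

### B. Every Two-Set Certificate Is Large

Let $r=N(N-1)/300$. Suppose that certificates of radius at most $r$ exist along a sequence $\eta\to0$, for arbitrary choices of $Q\succ0$. We derive a contradiction, which proves (a) for all sufficiently small $\eta$.

*Step 1: Unavoidable errors.* Let $\mathcal E$ be the set of states reachable with zero input, admissible noise and zero past output. It is convex and symmetric.

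A vector $X$ in block $j$ with $|X|\le1/4$ belongs to $\mathcal E$. Indeed, the ramp $k\epsilon_jX$, for $0\le k\le1/\epsilon_j$, requires process noise of norm at most $4|X|$. It is hidden by $v_j=-\zeta_j$. By convexity, $\mathcal E$ contains a ball of radius $1/(4\sqrt N)$.

Next, take $\alpha_j\in\mathbb R^2$ with $|\alpha_j|\le1/4$. Ramp the blocks to $B_0\alpha_j$ one after another, from slowest to fastest. After its ramp, let block $j$ evolve without process noise. At most $2\eta/\epsilon_j$ steps remain, so it moves by $O(\eta)$. In particular, $v_j=-\zeta_j=O(\eta)$ is admissible.

Thus $\mathcal E$ contains a point within $O(\eta)$ of $(B_0\alpha_j)_j$. Averaging with a point of the ball removes this error. For small $\eta$,
$$(B_0\alpha_j)_{j=1}^N\in\mathcal E\qquad\text{whenever all }|\alpha_j|\le1/8.\tag{10}$$

*Step 2: Their effect on the input.* Let $K=[K_1\ \cdots\ K_N]$ be the gain of the certificate, and put $\kappa_j=K_jB_0\in\mathbb R^{2\times2}$. The set $\tilde{\mathcal S}_x$ is bounded and $\mathcal W$ has nonempty interior, so $A+BK$ is Schur. Define
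$$\Lambda(\lambda)=I-\sum_jK_j\Big(\frac{\lambda-1}{\epsilon_j}I-A_0\Big)^{-1}B_0,\qquad S(\lambda)=\Lambda(\lambda)^{-1}=\sum_{t\ge0}S_t\lambda^{-t}.$$
Then $S$ is stable and $S_0=I$. With $w=0$, the recursion in Definition 1 gives $u_k=-\sum_{t\le k}S_tKe_{k-t}$. Hence $|u_k|\le r$ for every error sequence in $\mathcal S_e$.

For $e\in\mathcal E$, a noise sequence generating $e$ and its negative lead to the same estimate. So $\mathcal S_e$ contains two points differing by $2e$. Choosing between these points independently at each time gives
$$\sum_t\sup_{e\in\mathcal E}c^TS_tKe\le r\qquad\text{for every unit }c\in\mathbb R^2.$$
Use the two coordinate vectors for $c$. The single-block errors and (10) give, respectively,
$$\sum_t\|S_tK_j\|_F\le8r,\qquad\sum_{j,t}\|S_t\kappa_j\|_F\le16r.\tag{11}$$
The gains are therefore bounded. Pass to a subsequence on which they converge, and keep the same notation for their limits.

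*Step 3: Stability at each scale.* Put
$$\lambda_l=1+p\epsilon_l,\qquad\mu_l=1+p\epsilon_l/\sqrt\eta.$$
At $\mu_l$, the resolvents of the blocks $j\le l$ tend to zero, and the others tend to $-A_0^{-1}$. Thus
$$\Lambda(\mu_l)\to M_l:=I+\sum_{j>l}K_jA_0^{-1}B_0.$$
The identity $S=I+S(I-\Lambda)$ and the first bound in (11) show that $S(\mu_l)$ is bounded. Hence $M_l$ is invertible and $S(\mu_l)\to M_l^{-1}$.

On $\operatorname{Re}s>0$, the functions $\det(sI-A_0)\det\Lambda(1+\epsilon_ls)$ converge locally uniformly to
$$\det M_l\cdot\det(sI-A_0-B_0M_l^{-1}K_l).$$
On any fixed compact subset, they have no zeros for small $\eta$. This is because $A+BK$ is Schur and the poles of the other blocks leave that subset. By Hurwitz's theorem, $A_0+B_0M_l^{-1}K_l$ has no eigenvalue with positive real part. Taking its trace gives
$$\operatorname{tr}(M_l^{-1}\kappa_l)\le-2.\tag{12}$$

*Step 4: Counting pairs of scales.* Let $\ell=[1\ \ \mathrm i]$. The closed-loop response of $\xi_l$ to an additive input signal is $\epsilon_l\ell S(\lambda)/(\lambda-\lambda_l)$. It is stable, so $\ell S(\lambda_l)=0$.

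The segments from $\lambda_l$ to $\mu_l$ are disjoint parts of the ray $1+sp$, $s\ge0$. Consequently,
$$\sum_l|\mu_l^{-t}-\lambda_l^{-t}|\le\int_0^\infty\sqrt5\,t(1+2s)^{-t-1}ds\le\frac{\sqrt5}{2}.$$
It follows that
$$\sum_l|\ell S(\mu_l)\kappa_j|\le\frac{\sqrt5}2\sum_t|\ell S_t\kappa_j|.$$
For a real $2\times2$ matrix $X$, we have $|\ell X|=\|X\|_F$. Sum over $j$, use (11), and pass to the limit:
$$\sum_{l,j}\|M_l^{-1}\kappa_j\|_F\le8\sqrt5\,r.$$

The matrix $T_{lj}=\operatorname{tr}(M_l^{-1}\kappa_j)$ has rank at most four. By (12) and Lemma 2,
$$N(N-1)/10\le\sum_{l,j}|T_{lj}|\le8\sqrt{10}\,r<26r.$$
This contradicts the choice of $r$. ∎

### C. A Controller with Cost Independent of the Order

We build the input one time scale at a time. When the accumulated input is large, the next linear correction is chosen perpendicular to it, and an inward term cancels the resulting second-order growth. This device is adapted from Uchiyama's constructive Fefferman–Stein decomposition [13]. Here it must also be causal and stabilizing.

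Extend the plant signals by zero to negative times. Define the averaging filter
$$F_j=(D_j+1)^{-1},\qquad(F_jf)(k)=\sum_{t\ge1}\epsilon_j(1-\epsilon_j)^{t-1}f(k-t),$$
and put $\phi=1/(p+1)$. Then
$$1-F_j=D_jF_j,\qquad1-F_j/\phi=(D_j-p)F_j.\tag{13}$$
For $1\le m\le4$, the ratio of the kernel of $F_j^m$ to that of $F_j$ is $\lesssim(\epsilon_jt)^{m-1}$. Cauchy–Schwarz therefore gives
$$(F_j^m|f|)^2\lesssim F_j|f|^2.\tag{14}$$

*Step 1: Measurable residuals.* Define
$$\nu_j=\phi^{-3}F_j^3\big[(D_j-p)(D_j+1)y_j-u\big].$$
By (13), $\nu_j(k)$ depends only on earlier outputs and inputs. By (9),
$$\nu_j=\phi^{-3}\big[F_j^3\omega_j+(D_j-p)(F_j^3\omega_j'+F_j^2v_j)\big].$$
Thus $\nu_j$ does not depend on the input, and (13) gives
$$\omega_j-\nu_j=(D_j-p)(\text{a bounded signal}).\tag{15}$$
Let $g_j=|\omega_j|^2+|\omega_j'|^2+|v_j|^2$, so that $\sum_jg_j\le2$. Jensen's inequality gives $|\nu_j|^2\lesssim\sum_{m=1}^3F_j^mg_j$.

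*Step 2: A common energy budget.* We claim that
$$E_j:=\sum_{l\ge j}F_j\cdots F_l|\nu_l|^2\lesssim1.\tag{16}$$
The kernel of $F_j$ is at most $\epsilon_j(1-\epsilon_j/2)^{t-1}$. Convolving with $F_h$, for $h\ge j$, multiplies such a bound by at most
$$\frac1{1-\epsilon_j/(2\epsilon_h)}\le1+\eta^{h-j}.$$
So the kernels of $F_j\cdots F_lF_l^m$, for $m\le3$, are all bounded by $8\epsilon_j(1-\epsilon_j/2)^{t-1}$. This common bound has total mass 16. Summing over $l$ and using $\sum_lg_l\le2$ proves (16).

Choose an absolute constant $E_*$ that bounds all $E_j$ and $|\nu_j|^2$. With $E_{N+1}=0$, set
$$\beta_j=1-\frac{E_j}{2E_*},\qquad h_j=\frac{|\nu_j|^2}{2E_*},\qquad\sigma_j=\beta_j^2,\qquad q_j=F_j\sigma_{j+1}-\sigma_j.$$
Then $1/2\le\beta_j\le1$, $0\le h_j\le1/2$, and $\beta_j=F_j(\beta_{j+1}-h_j)$.

Fix a time $k$ and regard $\bar\beta=(F_j\beta_{j+1})(k)$ as a constant. At that time,
$$1\ge q_j=F_j(\beta_{j+1}-\bar\beta)^2+(\bar\beta+\beta_j)F_jh_j\ge F_j\big[(\beta_{j+1}-\bar\beta)^2+h_j\big].\tag{17}$$

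For $c\in\mathbb C$, let $\tau_c(X)$ be the real polynomial of degree at most three with $\tau_c(0)=\tau_c(1)=0$ and $\tau_c(\phi)=c$. It exists uniquely because $\phi$ is not real, and it is real-linear in $c$. We have
$$|\tau_c(F_j)f|\lesssim|c|\sqrt{q_j}\qquad\text{for }f\in\{\sigma_j,\sigma_{j+1},\operatorname{Re}\nu_j,\operatorname{Im}\nu_j\}.\tag{18}$$
For the last two signals, this follows from (14) and (17). For the first two, subtract the constant $\bar\beta^2$, which $\tau_c(F_j)$ annihilates, and use (14) and (17) together with
$$|\sigma_{j+1}-\bar\beta^2|\le2|\beta_{j+1}-\bar\beta|,\qquad|\sigma_j-\bar\beta^2|\le2F_j(|\beta_{j+1}-\bar\beta|+h_j).$$

*Step 3: A bounded input.* For $|d|\le1$, define the polynomial
$$\Gamma_{d,c}=\mathrm id\,\tau_{\mathrm i\bar dc}-(1-|d|^2)\,c\,\tau_1.$$
It satisfies $\Gamma_{d,c}(\phi)=-c$. When $|d|=1$, the filter $\Gamma_{d,c}(F_j)$ maps real signals to values perpendicular to $d$.

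Let $a_*$ be a large absolute constant. Starting from $a_0=d_0=0$, define
$$\begin{aligned}
d_j&=a_{j-1}/\max(|a_{j-1}|,a_*),\\
b_j&=\Gamma_{d_j,d_{j-1}}(F_j)\sigma_j+\Gamma_{d_j,(1-\phi)d_j}(F_j)\sigma_{j+1}\\
&\quad+\Gamma_{d_j,1}(F_j)\operatorname{Re}\nu_j+\Gamma_{d_j,\mathrm i}(F_j)\operatorname{Im}\nu_j,\\
a_j&=a_{j-1}+d_{j-1}\sigma_j-d_jF_j\sigma_{j+1}+b_j.
\end{aligned}$$
Time-varying coefficients are applied after filtering. These signals vanish for $k\le0$, and at time $k$ they are determined by earlier measurements.

The increment is
$$\Delta_j:=a_j-a_{j-1}=(d_{j-1}-d_j)\sigma_j-d_jq_j+b_j.$$
By (18), $|b_j|\lesssim\sqrt{q_j}$ and $|\Delta_j|\lesssim1$, with constants independent of $a_*$. So if $|a_{j-1}|\le a_*$, then $|a_j|\le2a_*$ for large $a_*$.

Otherwise $|d_j|=1$ and $b_j$ is perpendicular to $d_j$. Therefore
$$\operatorname{Re}(\bar d_j\Delta_j)=-G_j,\qquad G_j:=\big(1-\operatorname{Re}(\bar d_jd_{j-1})\big)\sigma_j+q_j\ge0.$$
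Since $|d_{j-1}-d_j|^2\le2(1-\operatorname{Re}(\bar d_jd_{j-1}))$, we have $|\Delta_j|^2\lesssim G_j$. For large $a_*$,
$$|a_j|^2\le|a_{j-1}|^2-2a_*G_j+|\Delta_j|^2\le|a_{j-1}|^2.$$
By induction, $|a_j|\le2a_*$ for every $j$. The signal $\bar u:=a_N+d_N$ thus satisfies $|\bar u|\le2a_*+1$.

*Step 4: Approximate stabilization.* Call a signal *$j$-negligible* if it has the form $(D_j-p)\chi+\rho$, where $\chi$ is bounded uniformly in time and noise, $\rho=O(\eta)$, and $\rho(k)$ is computable from measurements up to time $k$. Call an $O(1)$ signal *$j$-slow* if its one-step increments are $O(\eta\epsilon_j)$. Induction shows that $a_{j-1}$, $d_{j-1}$ and $d_j$ are $j$-slow.

We use three rules. In each, $\alpha$ and $f$ are $O(1)$ signals determined by earlier measurements.

1. A $j$-slow signal $f$ is $j$-negligible, since $f=(D_j-p)(-f/p)+D_jf/p$.
2. If $\alpha$ is $j$-slow and $\Gamma$ is a fixed polynomial, then $\alpha\,[\Gamma(F_j)-\Gamma(\phi)]f$ is $j$-negligible. By (13), it equals $\alpha(D_j-p)\chi$ with $\chi=O(1)$. Moving $\alpha$ inside costs $(D_j\alpha)(k)\chi(k+1)=O(\eta)$.
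3. If $l>j$ and $\alpha$ is $l$-slow, then $\alpha(1-F_l)f$ is $j$-negligible. By (13), it equals $D_j\chi+O(\eta)$ with $\chi=(\epsilon_j/\epsilon_l)\alpha F_lf=O(\eta)$.

Because $\sigma_{N+1}=1$, the recursion for $a_j$ telescopes to
$$\bar u+\nu_j=a_{j-1}+\big[d_{j-1}\sigma_j+d_j(1-F_j)\sigma_{j+1}+\nu_j+b_j\big]+\sum_{l>j}\big[d_l(1-F_l)\sigma_{l+1}+b_l\big].$$
Rule 1 applies to the first term. Rule 2 applies to the bracket, which vanishes when $F_j$ is replaced by $\phi$. Rule 3 applies to the sum, since every $\tau_c$ contains the factor $1-X$. Hence
$$\bar u+\nu_j=(D_j-p)\chi_j+\rho_j,\qquad\rho_j=O(\eta).\tag{19}$$
In every use of these rules, either $\alpha$ or $f$ vanishes for $k\le0$. So $\chi_j$ and $\rho_j$ vanish for $k<0$.

*Step 5: Exact stabilization.* Define the stable, strictly causal filters
$$\Phi_j=\frac{F_j}{\phi}\prod_{l\ne j}\frac{1-F_l/\phi}{1-F_l(\lambda_j)/\phi},\qquad F_l(\lambda_j)=\frac1{1+p\epsilon_j/\epsilon_l}.$$
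The denominators in the product tend to $1$ or $-p$. The $\ell_1$ norm of $\Phi_j$ is therefore $O(1)$. Also, $\Phi_j(\lambda_j)=1$ and $\Phi_j(\lambda_l)=0$ for $l\ne j$.

Apply the output-feedback law
$$u=\bar u-\sum_l\Phi_l\rho_l.$$
For small $\eta$, it satisfies $|u|\le2a_*+2$.

A stable rational filter that vanishes at $\lambda_j$ is $D_j-p$ times a stable filter. Together with (15) and (19), this gives $u+\omega_j=(D_j-p)\chi_j'$, where $\chi_j'$ is uniformly bounded and vanishes in the far past. Uniqueness in (9) gives $\xi_j=\chi_j'$. Then $\zeta_j=F_j(\xi_j+\omega_j')$ is uniformly bounded as well.

For (c), replace $\bar u$ by $-\sum_l\tau_1(F_l)\nu_l$, whose magnitude is $\lesssim N$. Rules 1, 2 and 3 apply for $l<j$, $l=j$ and $l>j$, respectively. Thus (19) holds again, and the same correction gives a linear time-invariant controller with bounded states and $|u|\lesssim N$.

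Finally, fix a sufficiently small $\eta$, and choose $Q\succ0$ so small that $x^TQx\le1$ under both controllers. This proves (b) and (c), and completes the proof of Theorem 5. ∎

## VI. Conclusion

The worst-case price of a two-set certificate with a static linear gain is $\Theta(n^2)$. A fully separated design, consisting of the LQ gain and any consistent estimator, attains this order. Joint tuning of the gain, estimator and sets cannot improve it. For ellipsoidal noise, the upper bound also holds for designs based on sufficiently accurate data.

Two questions remain open. For Luenberger observers, Theorems 3 and 5 place the worst-case exponent between two and four, but do not determine it. The lower bound also does not cover nonlinear static feedback of the estimate.
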